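# Neyman–Pearson distributions of density operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every pair of quantum states has the same measured hockey stick $f$-divergences as some pair of probability measures. We determine which classical pairs arise in this way from density operators on a separable Hilbert space. They are exactly those whose likelihood ratio distribution is the sum of a discrete measure and a measure with a lower semicontinuous density. For density operators, the continuous part of this distribution bounds the trace distance from a commuting pair, with a constant independent of the dimension. We also show that a classical pair arises from non-commuting normal states on some von Neumann algebra if and only if its likelihood ratio distribution dominates a positive multiple of the Lebesgue measure on some interval. Finally, we show that the same lower semicontinuity condition characterizes the real normed planes that embed isometrically into the trace class.

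## I. INTRODUCTION

The $f$-divergences of two probability measures $P,Q$ depend only on the distribution of their likelihood ratio under $Q$. This distribution is the second derivative of the hockey stick divergence with respect to its threshold. It carries the same information as the optimal trade-off between the two error probabilities in testing $P$ against $Q$, known as the ROC curve or the relative Lorenz curve. Such curves have also been studied for quantum states [1, 2].

Following Frenkel's formula for the relative entropy [6], Hirche and Tomamichel [9] built quantum $f$-divergences from the function $t\mapsto\operatorname{Tr}(\varrho-t\sigma)_+$. Liu, Hirche and Cheng [12] showed for matrices that these are the classical $f$-divergences of a single pair of measures, constructed from the Neyman–Pearson error probabilities. Hiai, Mosonyi and Tomamichel [8] proved this for normal states on any von Neumann algebra; see also [5] for hockey stick divergences in that setting. We call the likelihood ratio distribution of this classical pair the *Neyman–Pearson distribution* of $(\varrho,\sigma)$.

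In this paper we ask which distributions occur when $\varrho$ and $\sigma$ are density operators on a separable Hilbert space. Commuting density operators give exactly the discrete ones. These are weakly dense, so approximation alone does not settle the question. Nor does ordinary perturbation theory, since the eigenvalues of $\varrho-t\sigma$ may accumulate at $0$, where $x\mapsto x_+$ is not smooth.

Our main result (Theorem IV.4) is that a likelihood ratio distribution occurs if and only if it is a discrete measure plus a measure with a lower semicontinuous density. Thus a pair of Gaussians of equal variance can be reproduced exactly, while every distribution with a singular continuous part is excluded, and so are some distributions with a bounded density. Necessity follows from an explicit Lebesgue decomposition (Section III B), which also gives a dimension-free bound on the distance from commuting pairs (Section III C). For sufficiency we construct a tridiagonal pair whose distribution has no atoms and a continuous density (Section IV). The realizing pairs can be chosen so that the measured and the maximal hockey stick divergences of [8] agree on them. In Section V we determine the distributions that force normal states on any von Neumann algebra to commute, and the $\sigma$-finite algebras in which all distributions occur. In Section VI we drop positivity and characterize the two-dimensional real subspaces of the trace class up to isometry.

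The closest earlier work concerns matrices. Heinävaara [7] introduced the tracial joint spectral measure of two Hermitian matrices and computed it explicitly; we use his formula in Section VI. Schmitt [14] connected this measure with relative entropies, analyzed the corners and the curvature of $t\mapsto\operatorname{Tr}(\varrho-t\sigma)_+$, and obtained a commutativity criterion [14, Theorem 6.4]. That criterion addresses the question in [8, Remark VII.5] of whether piecewise linearity forces commutativity. Statements of this kind go back to Motzkin and Taussky [13] and, for compact operators, to Kaplansky [11]. We are not aware of an earlier treatment of the exact realization problem.

## II. PRELIMINARIES

Hilbert spaces are complex and separable, and inner products are linear in the second variable. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace norm and the Hilbert–Schmidt norm. Normal functionals on $\mathcal B(\mathcal H)$ are identified with trace-class operators. For a self-adjoint operator or normal functional $H$, the projection $\{H>0\}$ is the support of $H_+$, and $\{H=0\}$ is the complement of the support of $H$.

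Let $\varrho,\sigma$ be positive normal functionals on a von Neumann algebra $\mathcal M$. For $t\in\mathbb R$ put $H_t:=\varrho-t\sigma$ and $N_t:=\{H_t>0\}$. The measured hockey stick divergence is the convex function

$$
\phi(t):=D^{\mathrm{meas}}_{(\mathrm{id}-t)_+}(\varrho\|\sigma)=H_t(N_t)=\max_{0\le T\le \mathbf 1}H_t(T). \tag{1}
$$

We use the following facts from [8, Theorem V.3, Lemma V.7, Proposition V.9, Lemma V.10, Theorem V.11]. The function $G(t):=\sigma(\mathbf 1-N_t)$ is increasing and right continuous, and $\partial^+\phi=G-\sigma(\mathbf 1)$. The *Neyman–Pearson distribution* $\mu=\mu_{\varrho,\sigma}:=dG=\phi''$ is a measure on $[0,+\infty)$ of total mass $\sigma(\mathbf 1)$. With $r:=\varrho(\{\sigma=0\})$,

$$
\mu(\{t\})=\sigma(\{H_t=0\}),\qquad \phi(t)=r+\int(x-t)_+\,d\mu(x). \tag{2}
$$

For a convex function $f$ on $(0,+\infty)$, with $f(0):=f(0^+)$, the measured hockey stick $f$-divergence is

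$$
D_f^{\mathrm{meas,hs}}(\varrho\|\sigma)=\int f\,d\mu+f'(+\infty)\,r. \tag{3}
$$

The quantities $\phi$, $\mu$ and $r$ are additive under countable direct sums.

A *classical dichotomy* is a pair $(P,Q)$ of probability measures on a measurable space. We regard them as normal states on $L^\infty(P+Q)$. Then $\mu_{P,Q}$ is the distribution of the likelihood ratio under $Q$. Every probability measure $\mu$ on $[0,+\infty)$ with mean at most $1$ arises in this way: take $Q=\mu$ and $P=x\,d\mu(x)+r\delta_{+\infty}$, where $r=1-\int x\,d\mu$.

**Definition II.1.** A pair of normal states $(\varrho,\sigma)$ *realizes* a classical dichotomy $(P,Q)$ if $D_f^{\mathrm{meas,hs}}(\varrho\|\sigma)=D_f(P\|Q)$ for every convex function $f$ on $(0,+\infty)$.

By (2) and (3), this is equivalent to $\mu_{\varrho,\sigma}=\mu_{P,Q}$. By (1), it is also equivalent to the two testing problems having the same attainable pairs of error probabilities.

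**Definition II.2.** A finite positive measure on $\mathbb R$ is *admissible* if it is the sum of a discrete measure and $g(t)\,dt$ for some lower semicontinuous $g:\mathbb R\to[0,+\infty]$.

## III. THE NEYMAN–PEARSON DISTRIBUTION OF TRACE-CLASS OPERATORS

Throughout this section, $\varrho$ and $\sigma$ are positive trace-class operators.

### A. The curvature

For a fixed $t$, let $(v_i)$ be an orthonormal basis of eigenvectors of $H_t$, with eigenvalues $\lambda_i$. For a Borel function $w$ on $\mathbb R^2$ that is non-negative or locally bounded, set

$$
\Lambda_t(w):=\sum_{i,j}w(\lambda_i,\lambda_j)\,|\langle v_i,\sigma v_j\rangle|^2 . \tag{4}
$$

This does not depend on the choice of the basis. Let $w_0(x,y):=1/|x-y|$ if $xy<0$, and $w_0(x,y):=0$ otherwise. The *curvature* of the pair is

$$
\kappa(t):=\Lambda_t(w_0)=2\sum_{\lambda_i>0>\lambda_j}\frac{|\langle v_i,\sigma v_j\rangle|^2}{\lambda_i-\lambda_j}\in[0,+\infty]. \tag{5}
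$$

**Lemma III.1.**

1. If $w$ is continuous, then so is $t\mapsto\Lambda_t(w)$.
2. If $s\in C^1(\mathbb R)$ and $s^{[1]}$ is its first divided difference, then $\frac{d}{dt}\operatorname{Tr}\sigma s(H_t)=-\Lambda_t(s^{[1]})$.
3. The function $\kappa$ is lower semicontinuous.

*Proof.* For $w(x,y)=x^jy^k$ we have $\Lambda_t(w)=\operatorname{Tr}\sigma H_t^j\sigma H_t^k$. This gives the first two assertions for polynomials. Moreover, $|\Lambda_t(w)|\le\|\sigma\|_2^2\sup|w|$, with the supremum taken over $\operatorname{spec}(H_t)^2$. The general case follows by approximating $w$ uniformly, and $s$ in the $C^1$ norm, on compact sets.

The function $w_0$ is non-negative and lower semicontinuous, so it is an increasing limit of non-negative continuous functions. The third assertion now follows from the first by monotone convergence. $\square$

### B. The Lebesgue decomposition

For matrices, the following formula is second-order perturbation theory; cf. [14]. Its content in infinite dimension is that the eigenvalues accumulating at $0$ contribute no further term.

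**Theorem III.2.** For any positive trace-class operators $\varrho,\sigma$,

$$
\mu_{\varrho,\sigma}=\sum_{t\ge0}\big(\operatorname{Tr}\sigma\{H_t=0\}\big)\,\delta_t+\kappa(t)\,dt. \tag{6}
$$

In particular, $\mu_{\varrho,\sigma}$ is admissible.

*Proof.* Fix a non-decreasing $s\in C^1(\mathbb R)$ with $s=0$ on $(-\infty,-1]$, $s=1$ on $[1,+\infty)$, and $s'\le1$. For $\varepsilon>0$ put

$$
s_\varepsilon(x):=s(x/\varepsilon),\qquad p_\varepsilon(x):=\frac{\varepsilon}{x^2+\varepsilon^2},\qquad q_\varepsilon(x):=\frac{\varepsilon}{|x|+\varepsilon},\qquad g_\varepsilon(t):=\Lambda_t(s_\varepsilon^{[1]}).
$$

We have $0\le s_\varepsilon^{[1]}(x,y)\le\min\{1/\varepsilon,1/|x-y|\}$ everywhere, and $s_\varepsilon^{[1]}(x,y)=w_0(x,y)$ when $|x|,|y|\ge\varepsilon$. If $|x|<\varepsilon$, then considering $|y|\le2\varepsilon$ and $|y|>2\varepsilon$ separately gives

$$
s_\varepsilon^{[1]}(x,y)\le\frac{3}{|y|+\varepsilon}\le6\,p_\varepsilon(x)q_\varepsilon(y).
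$$

The same bound holds with $x$ and $y$ interchanged. Hence

$$
\liminf_{\varepsilon\searrow0}g_\varepsilon(t)\ge\kappa(t),\qquad
g_\varepsilon(t)\le\kappa(t)+12\operatorname{Tr}\big[\sigma p_\varepsilon(H_t)\,\sigma q_\varepsilon(H_t)\big]. \tag{7}
$$

Call $K\subset\mathbb R$ *regular* if it is a finite union of disjoint compact intervals whose endpoints are not atoms of $\mu$. If $t$ is not an atom, then $\operatorname{Tr}\sigma s_\varepsilon(H_t)\to\operatorname{Tr}\sigma N_t$ by (2). Lemma III.1 therefore gives

$$
\lim_{\varepsilon\searrow0}\int_Kg_\varepsilon(t)\,dt=\mu(K) \tag{8}
$$

for every regular $K$. By (7) and Fatou's lemma, $\mu(K)\ge\int_K\kappa$. Every open set is an increasing union of regular sets, so $\mu':=\mu-\kappa\,dt$ is a positive measure. In view of (2), it remains to show that $\mu'$ is discrete.

Let $\eta>0$. Choose a projection $E$ onto the span of finitely many eigenvectors of $\sigma$ with positive eigenvalues, such that $\operatorname{Tr}\sigma E^\perp\le\eta$. Then $\sigma\ge cE$ for some $c>0$. Every point of

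$$
Z:=\big\{t:\operatorname{Tr}E\{H_t=0\}\ge\eta\big\}
$$

is an atom of $\mu$ of mass at least $c\eta$, so $Z$ is finite.

Let $K$ be regular and disjoint from $Z$. As $\varepsilon\searrow0$, the continuous functions $t\mapsto\operatorname{Tr}Eq_\varepsilon(H_t)$ decrease to $\operatorname{Tr}E\{H_t=0\}$. The open sets on which they are smaller than $\eta$ thus increase and cover $K$. By compactness, $Eq_\varepsilon(H_t)E\le\eta E$ for all $t\in K$ once $\varepsilon$ is small enough. For $0\le X\le I$ we have $X\le2EXE+2E^\perp$. Consequently,

$$
\sigma^{1/2}q_\varepsilon(H_t)\sigma^{1/2}\le S:=2\sigma(\eta E+E^\perp),\qquad t\in K.
$$

The operator $S$ does not depend on $t$. The spectral averaging bound (Lemma A.1) then yields

$$
\int_K\operatorname{Tr}\big[\sigma p_\varepsilon(H_t)\,\sigma q_\varepsilon(H_t)\big]dt
\le\int_{\mathbb R}\operatorname{Tr}\big[S\,\sigma^{1/2}p_\varepsilon(H_t)\sigma^{1/2}\big]dt
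\le\pi\operatorname{Tr}S\le2\pi\eta(1+\operatorname{Tr}\sigma).
$$

By (7) and (8), $\mu'(K)\le24\pi\eta(1+\operatorname{Tr}\sigma)$. Letting $K$ increase to $\mathbb R\setminus Z$, we obtain the same bound for the total mass of the non-atomic part of $\mu'$. Since $\eta$ was arbitrary, $\mu'$ is discrete. $\square$

### C. Distance from commuting pairs

The discrete part of (6) comes from a commuting pair, which is close to $(\varrho,\sigma)$ when the total curvature is small.

**Theorem III.3.** Let $\varrho,\sigma$ be density operators, and let $\varepsilon:=\int_0^{+\infty}(1+t)\kappa(t)\,dt$. There are commuting positive trace-class operators $\varrho_0,\sigma_0$ on the same space such that $\mu_{\varrho_0,\sigma_0}$ is the discrete part of $\mu_{\varrho,\sigma}$ and

$$
\|\varrho-\varrho_0\|_1+\|\sigma-\sigma_0\|_1\le\sqrt{8\varepsilon}.
$$

*Proof.* We may assume that $\tau:=\varrho+\sigma$ is injective. Put $T:=\tau^{1/2}$, and write $\varrho=TYT$ with $0\le Y\le I$. For each $u\in[0,1]$, choose an orthonormal basis of $\ker(\varrho-u\tau)$ that diagonalizes the compression of $\tau$ to this subspace. Let $(v_i)$ be the collection of all these vectors, let $u_i$ be the corresponding values of $u$, and put

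$$
m_i:=\langle v_i,\tau v_i\rangle,\qquad e_i:=m_i^{-1/2}Tv_i .
$$

From $T(Y-u_i)Tv_i=0$ we get $Ye_i=u_ie_i$. Together with the choice of the bases, this shows that $(e_i)$ is orthonormal. Jensen's inequality gives

$$
\langle e_i,Te_i\rangle=m_i^{-1}\langle v_i,\tau^{3/2}v_i\rangle\ge m_i^{1/2}.
$$

By (2), the $m_i$ with $u_i=t/(1+t)$ sum to $(1+t)\mu(\{t\})$, and those with $u_i=1$ sum to $r$. Since $2=\operatorname{Tr}\tau=r+\int(1+t)\,d\mu$, Theorem III.2 gives $\sum_im_i=2-\varepsilon$. Hence $S:=\sum_im_i^{1/2}|e_i\rangle\langle e_i|$ satisfies

$$
\|T-S\|_2^2=2-2\sum_im_i^{1/2}\langle e_i,Te_i\rangle+\sum_im_i\le\varepsilon,\qquad\|T+S\|_2\le\sqrt8 .
$$

The operators $\varrho_0:=SYS$ and $\sigma_0:=S(I-Y)S$ are diagonal with respect to $(e_i)$, with entries $u_im_i$ and $(1-u_i)m_i$. They therefore commute and have the stated distribution. As $\varrho-\varrho_0$ is the real part of $(T-S)Y(T+S)$,

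$$
\|\varrho-\varrho_0\|_1\le\|Y^{1/2}(T-S)\|_2\,\|Y^{1/2}(T+S)\|_2 .
$$

The same holds for $\sigma-\sigma_0$ with $I-Y$ in place of $Y$. By the Cauchy–Schwarz inequality, the two bounds add up to at most $\|T-S\|_2\|T+S\|_2\le\sqrt{8\varepsilon}$. $\square$

**Remark III.4.** The exponent $1/2$ is optimal. For two pure states whose vectors have overlap $a\in(0,1)$, the only atom is $\mu(\{0\})=1-a^2$, and $r=1-a^2$. Thus $\varepsilon=2a^2$. Their commutator has norm $a\sqrt{1-a^2}$, so their distance from any commuting pair is at least of order $a$ as $a\searrow0$.

## IV. REALIZATION BY DENSITY OPERATORS

### A. A pair without atoms

The Neyman–Pearson distribution of two density matrices has an atom at $\max\{t:t\sigma\le\varrho\}$. Direct sums of matrices therefore cannot realize a non-atomic distribution, and we need an infinite-dimensional building block.

Let $(e_n)_{n\ge0}$ be the standard basis of $\ell^2$, put $e_{-1}:=0$, and define

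$$
Te_n:=2^{-n}e_n,\qquad Je_n:=\tfrac12(e_{n-1}+e_{n+1}),\qquad A_0:=TJT,\qquad B_0:=T^2 .
$$

Then $A_0$ and $B_0$ are non-commuting trace-class operators with $-B_0\le A_0\le B_0$. We write $K_u:=A_0-uB_0$.

**Lemma IV.1.** There is a continuous function $\kappa_0:\mathbb R\to[0,+\infty)$, vanishing outside $(-1,1)$ and with integral $4/3$, such that

$$
\operatorname{Tr}(K_u)_+=\int(x-u)_+\,\kappa_0(x)\,dx,\qquad u\in\mathbb R. \tag{9}
$$

*Proof.* Apply Theorem III.2 to the pair $(A_0+B_0,B_0)$, for which $H_{u+1}=K_u$ and $r=0$. Put $\kappa_0(u):=\kappa(u+1)$. For $|u|\ge1$ the operator $K_u$ is semi-definite, so $\kappa_0(u)=0$. For $|u|>1$ it is also injective. Since $\operatorname{Tr}B_0=4/3$, it suffices to show that $K_u$ is injective for $|u|\le1$ and that $\kappa_0$ is continuous on $[-1,1]$. Both will follow from the estimate

$$
\operatorname{Tr}B_0\Pi\le37(n+1)^34^{-n},\qquad |u|\le1,\ n\ge0, \tag{10}
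$$

where $\Pi$ is the spectral projection of $K_u$ for the interval $[-4^{-n},4^{-n}]$.

Let $\psi$ be a unit vector in the range of $\Pi$, and put $x:=T\psi$ and $y:=K_u\psi$. Then $|x_k|\le2^{-k}$ and $|y_k|\le4^{-n}$ for all $k$. The equation $y=T(J-u)x$ gives

$$
x_{k-1}=2ux_k-x_{k+1}+2^{k+1}y_k,\qquad k\ge1.
$$

Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Solving the recursion downwards, we obtain

$$
x_k=U_{n-k}(u)\,x_n-U_{n-k-1}(u)\,x_{n+1}+\sum_{j=k+1}^nU_{j-k-1}(u)\,2^{j+1}y_j,\qquad0\le k\le n.
$$

Since $|U_j(u)|\le j+1$ on $[-1,1]$, it follows that $|x_k|\le6(n+1)2^{-n}$ for $k\le n$. As $x_k=\langle Te_k,\psi\rangle$ and $\psi$ was arbitrary, $\|\Pi Te_k\|\le6(n+1)2^{-n}$ for $k\le n$. Hence

$$
\operatorname{Tr}B_0\Pi=\sum_k\|\Pi Te_k\|^2\le36(n+1)^34^{-n}+\sum_{k>n}4^{-k},
$$

which proves (10). Letting $n\to\infty$ shows that $K_u$ is injective.

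Now let $(v_i)$ be an eigenbasis of $K_u$, with eigenvalues $\lambda_i$, and put $b_i:=\langle v_i,B_0v_i\rangle$. Grouping the eigenvalues according to $4^{-j-1}<|\lambda_i|\le4^{-j}$, we get from (10) that

$$
\sum_{|\lambda_i|\le4^{-n}}\frac{b_i}{|\lambda_i|^{1/2}}\le\omega_n:=74\sum_{j\ge n}(j+1)^32^{-j}.
$$

The sum over all $i$ is at most $\omega_0+4/3$. Moreover,

$$
w_0(\lambda_i,\lambda_j)\,|\langle v_i,B_0v_j\rangle|^2\le\frac{b_ib_j}{2|\lambda_i\lambda_j|^{1/2}}.
$$

Thus the terms of $\kappa_0(u)=\Lambda_{u+1}(w_0)$ with $\min\{|\lambda_i|,|\lambda_j|\}\le4^{-n}$ add up to at most $\omega_n(\omega_0+4/3)$. This bound does not depend on $u$ and tends to $0$.

Choose continuous functions $\chi_n:\mathbb R\to[0,1]$ that vanish near $0$ and equal $1$ outside $[-4^{-n},4^{-n}]$. Then $w_n(x,y):=w_0(x,y)\chi_n(x)\chi_n(y)$ is continuous for $n\ge1$, and $\Lambda_{u+1}(w_n)\to\kappa_0(u)$ uniformly on $[-1,1]$. By Lemma III.1, $\kappa_0$ is continuous there. $\square$

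**Lemma IV.2.** Let $c>0$ and $0<\delta\le t_0/4$. The operators

$$
\varrho:=c(t_0B_0+\delta A_0),\qquad\sigma:=cB_0 \tag{11}
$$

are positive and have $r=0$. Their Neyman–Pearson distribution is absolutely continuous, with density

$$
t\mapsto\frac c\delta\,\kappa_0\Big(\frac{t-t_0}{\delta}\Big). \tag{12}
$$

Moreover, $(\varrho-t\sigma)_+\le\varrho$ for every $t>0$.

*Proof.* We have $\varrho\ge c(t_0-\delta)B_0\ge3c\delta B_0$, and $\varrho-t\sigma=c\delta K_u$ with $u=(t-t_0)/\delta$. All assertions except the last now follow from (9).

The last assertion is clear for $|u|\ge1$, where $K_u$ is semi-definite. For $|u|\le1$, write $K_u=XB_0$, where $Xe_n=e_{n-1}-ue_n+\frac14e_{n+1}$. Since $\|X\|\le3$, we have $K_u^2=B_0X^*XB_0\le9B_0^2$. Operator monotonicity of the square root gives $|K_u|\le3B_0$. Hence $(\varrho-t\sigma)_+\le3c\delta B_0\le\varrho$. $\square$

### B. The characterization

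We call a function of the form (12), with $c>0$, $t_0\in\mathbb R$ and $0<\delta\le|t_0|/4$, a *bump*.

**Lemma IV.3.** Every integrable lower semicontinuous function $g:\mathbb R\to[0,+\infty]$ is almost everywhere equal to a countable sum of bumps.

*Proof.* Put $\gamma:=\int\kappa_0/(2\max\kappa_0)\in(0,1]$, and suppose that $\int g>0$. By lower semicontinuity, there is a continuous function $0\le g_1\le g$ with compact support in $\mathbb R\setminus\{0\}$ and $\int g_1>\frac12\int g$.

A sufficiently fine lower Riemann sum of $g_1$ provides finitely many non-overlapping intervals $\Delta_j=[t_j-\delta_j,t_j+\delta_j]$ with $\delta_j\le|t_j|/4$, and heights $a_j>0$, such that $a_j\le g$ on $\Delta_j$ and $\sum_ja_j|\Delta_j|\ge\frac12\int g$. On each $\Delta_j$, subtract from $g$ the bump with parameters $t_j,\delta_j$ and maximum $a_j$. Its integral is $\gamma a_j|\Delta_j|$.

The remainder is non-negative and has integral at most $(1-\gamma/2)\int g$. It is again lower semicontinuous, because bumps are continuous. We can therefore iterate, and the remainders decrease to a function with integral $0$. $\square$

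**Theorem IV.4.** For a classical dichotomy $(P,Q)$, the following are equivalent:

1. $(P,Q)$ is realized by two density operators on a separable Hilbert space.
2. $\mu_{P,Q}$ is the sum of a discrete measure and a measure with a lower semicontinuous density.
3. There are density operators $\varrho,\sigma$ on a separable Hilbert space such that, for every convex $f$ on $(0,+\infty)$,
$$D_f^{\mathrm{meas,hs}}(\varrho\|\sigma)=D_f^{\max,\mathrm{hs}}(\varrho\|\sigma)=D_f(P\|Q).$$

Here $D_f^{\max,\mathrm{hs}}$ is the maximal hockey stick $f$-divergence of [8, Section V A].

*Proof.* The implication 3 ⇒ 1 is trivial, and 1 ⇒ 2 is Theorem III.2.

Assume 2, and write $\mu_{P,Q}=\sum_jm_j\delta_{x_j}+g\,dt$. Decompose $g$ into bumps by Lemma IV.3. Since $g=0$ almost everywhere on $(-\infty,0)$, all these bumps have $t_0>0$. Let $(\varrho,\sigma)$ be the direct sum of

- the pair (11) for each bump;
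- the one-dimensional pair $(x_jm_j,m_j)$ for each atom;
- the one-dimensional pair $(1-\int x\,d\mu_{P,Q},\,0)$.

By (2), the two traces of a summand of the first or the second kind are the first moment and the mass of its distribution. Hence $\operatorname{Tr}\varrho=\operatorname{Tr}\sigma=1$, and additivity gives $\mu_{\varrho,\sigma}=\mu_{P,Q}$.

By Lemma IV.2, $(\varrho-t\sigma)_+\le\varrho$ for all $t>0$. According to [8, Proposition VII.7], this condition is equivalent to $D_f^{\mathrm{meas,hs}}(\varrho\|\sigma)=D_f^{\max,\mathrm{hs}}(\varrho\|\sigma)$ for all convex $f$. This proves 3. $\square$

**Remark IV.5.** Every family of hockey stick divergences that is monotone under channels lies between the measured and the maximal one [8, Section V A]. The pair constructed above therefore reproduces $D_f(P\|Q)$ for all such families at once. The necessity of admissibility is proved here only for the measured family.

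**Example IV.6.** For two distinct Gaussian distributions of equal variance, $\mu_{P,Q}$ is log-normal, so density operators realize $(P,Q)$. They do not realize a dichotomy for which $\mu_{P,Q}$ is the Cantor distribution.

Absolute continuity is not sufficient either. Let $C\subset(0,1)$ be a compact nowhere dense set of positive measure. The probability density on $(0,1)$ proportional to $2-\mathbf 1_C$ is lower semicontinuous, and is therefore realized. The one proportional to $1+\mathbf 1_C$ is not. Indeed, if a lower semicontinuous $g$ were equal to $1+\mathbf 1_C$ almost everywhere on $(0,1)$, then $\{t\in(0,1):g(t)>3/2\}$ would be a non-empty open set contained in $C$ up to a null set. This is impossible.

## V. REALIZATION IN VON NEUMANN ALGEBRAS

### A. Non-commuting realizations

Let $\varrho,\sigma$ be normal states on an arbitrary von Neumann algebra $\mathcal M$. As in [8], we say that they *commute* if their densities $h_\varrho,h_\sigma$ in Haagerup's space $L^1(\mathcal M)$ commute. Formula (6) is not available here, but a lower bound on the density of $\mu$ survives. Put

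$$
c(t):=\sup\big\{\sigma(i[x,N_t]):x=x^*\in\mathcal M,\ \|x\|\le1\big\}=\|N_th_\sigma-h_\sigma N_t\|_1 .
$$

**Lemma V.1.** The density of the absolutely continuous part of $\mu_{\varrho,\sigma}$ is at least $c(t)^2/(2+2t)$ at almost every $t>0$.

*Proof.* Fix $t>0$, $a\ge0$ and a self-adjoint contraction $x\in\mathcal M$. The projections $N(s):=e^{isx}N_te^{-isx}$ satisfy

$$
N(s)=N_t+is[x,N_t]-\tfrac{s^2}2[x,[x,N_t]]+O(s^3).
$$

Also $\|[x,[x,N_t]]\|\le2$, because $N_t-\frac12\mathbf 1$ has norm $\frac12$. By (1), $\phi(t\mp\delta)\ge(H_t\pm\delta\sigma)(N(\pm a\delta))$. Adding these two inequalities and using $\|H_t\|\le1+t$, we get

$$
\frac{\phi(t+\delta)+\phi(t-\delta)-2\phi(t)}{\delta^2}\ge2a\,\sigma(i[x,N_t])-2a^2(1+t)+O(\delta).
$$

At almost every $t$, the left-hand side converges to the density in question as $\delta\searrow0$. At such a point, take the supremum over $x$ and choose $a=c(t)/(2+2t)$. $\square$

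**Lemma V.2.** If $\varrho$ and $\sigma$ do not commute, then $c$ is bounded below by a positive constant on some non-empty open subinterval of $(0,+\infty)$.

*Proof.* We first show that $t\mapsto\sigma(i[x,N_t])$ is right continuous for each $x$. Let $R$ be a $\sigma$-weak limit point of $N_s$ as $s\searrow t$. Then $0\le R\le\mathbf 1$, and $H_t(R)=\phi(t)$ by the continuity of $\phi$. This forces $(H_t)_+(\mathbf 1-R)=0$, whence $R\ge N_t$. The right continuity of $G$ gives $\sigma(R-N_t)=0$. By the Cauchy–Schwarz inequality, $\sigma([x,R-N_t])=0$, and right continuity follows.

It is thus enough to prove that $\varrho$ and $\sigma$ commute if $c(t)=0$ for all $t>0$. In that case $N_t$ commutes with $h_\sigma$ and with $h_\varrho-th_\sigma$. Hence it commutes with $h_\varrho$ and with every $N_s$. Put $\tau:=\varrho+\sigma$, and for $0<u<1$ let

$$
R_u:=\{\varrho-u\tau>0\}=N_{u/(1-u)}.
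$$

If $u<u'$, then the projection $E:=R_{u'}(\mathbf 1-R_u)$ satisfies

$$
(\varrho-u'\tau)_+(E)=(\varrho-u'\tau)(E)\le(\varrho-u\tau)(E)\le0.
$$

As $E$ lies under the support of $(\varrho-u'\tau)_+$, we get $E=0$. Thus $R_u$ decreases in $u$.

Set $R_0:=\mathbf 1$, $R_1:=0$, and $E_j:=R_{j/n}-R_{(j+1)/n}$ for $0\le j<n$. Then

$$
\tfrac jnE_jh_\tau\le E_jh_\varrho\le\tfrac{j+1}nE_jh_\tau .
$$

Therefore $\sum_j\frac jnE_jh_\tau\to h_\varrho$ in $L^1(\mathcal M)$ as $n\to\infty$. Each of these sums commutes with $h_\tau$, and multiplication is continuous in the measure topology. Hence $h_\varrho$ commutes with $h_\tau$, and so with $h_\sigma$. $\square$

**Theorem V.3.** A classical dichotomy $(P,Q)$ is realized by non-commuting normal states on some von Neumann algebra if and only if $\mu_{P,Q}\ge a\mathbf 1_\Delta\,dt$ for some $a>0$ and some non-empty open interval $\Delta$.

*Proof.* Necessity follows from Lemmas V.1 and V.2.

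Conversely, choose a bump $g\le a\mathbf 1_\Delta$, and put $\mu':=\mu_{P,Q}-g\,dt\ge0$. On $\mathcal B(\ell^2)\oplus L^\infty(\mu')\oplus\mathbb C$, take the direct sum of the pair (11) belonging to $g$, the pair $(x\,d\mu'(x),\mu')$, and the pair $(1-\int x\,d\mu_{P,Q},0)$. The resulting states realize $(P,Q)$. They do not commute, because $A_0B_0\ne B_0A_0$. $\square$

In particular, two normal states commute whenever their Neyman–Pearson distribution is singular, or is carried by a closed nowhere dense set.

### B. Algebras that realize every dichotomy

Recall that a von Neumann algebra is *atomic* if it is a direct sum of type I factors.

**Corollary V.4.** A $\sigma$-finite von Neumann algebra $\mathcal M$ admits a realization of every classical dichotomy if and only if it is not atomic.

*Proof.* Normal states on a $\sigma$-finite atomic algebra are block-diagonal density operators on a separable Hilbert space. Theorem III.2 then excludes the Cantor distribution.

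If $\mathcal M$ is not atomic, then it has a diffuse direct summand, and we may assume that $\mathcal M$ itself is diffuse. Every diffuse $\sigma$-finite von Neumann algebra has a faithful normal state $\psi$ with diffuse centralizer [10, Lemma 2.1]. A maximal abelian subalgebra of the centralizer is diffuse as well. It therefore contains an element $0\le y\le\mathbf 1$ whose distribution under $\psi$ is that of $dP/d(P+Q)$ under $(P+Q)/2$.

For the states $\varrho:=2\psi(y\,\cdot)$ and $\sigma:=2\psi((\mathbf 1-y)\,\cdot)$, we have $\phi(t)=2\psi\big((y-t(\mathbf 1-y))_+\big)$. This is the hockey stick divergence of $P$ and $Q$. $\square$

## VI. REAL PLANES IN THE TRACE CLASS

Since $\|\varrho-t\sigma\|_1=2\phi(t)-\operatorname{Tr}(\varrho-t\sigma)$, Theorem IV.4 describes the trace norm on the real span of two density operators. We now treat the real span of two arbitrary trace-class operators.

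Let $\mathcal N$ be a norm on $\mathbb R^2$, and consider the measure $m_{\mathcal N}:=\frac12\frac{d^2}{dt^2}\mathcal N(1,-t)$. It is well known that $m_{\mathcal N}$ has finite mass and finite first absolute moment, and that

$$
\mathcal N(1,-t)=r+\int|x-t|\,dm_{\mathcal N}(x) \tag{13}
$$

for a constant $r\ge0$. This is the usual isometric embedding of a normed plane into $L^1$.

The proof of Theorem III.2 uses the positivity of $\sigma$ through spectral averaging. As a substitute, we use the following result of Heinävaara.

**Theorem VI.1** ([7, Theorems 1.4 and 1.7]). Let $A,B$ be Hermitian matrices such that $A$ is invertible and $A^{-1}B$ has distinct eigenvalues. There is a positive measure $\nu$ on $\mathbb R^2\setminus\{0\}$ such that

$$
\int f(ax+by)\,d\nu(a,b)=\operatorname{Tr}\int_0^1f\big(s(xA+yB)\big)\frac{1-s}s\,ds,\qquad x,y\in\mathbb R, \tag{14}
$$

for every measurable $f$ with $f(0)=0$ and $f(s)/s$ locally integrable. The density of its absolutely continuous part at $(a,b)$ is $\frac1{2\pi}\sum|\operatorname{Im}\lambda|$, where $\lambda$ runs over the eigenvalues of

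$$
\Big(I-\frac{aA+bB}{a^2+b^2}\Big)(bA-aB)^{-1}. \tag{15}
$$

Its singular part is carried by the segments from $0$ to $(\langle v,Av\rangle,\langle v,Bv\rangle)$, where $v$ is a unit eigenvector of $A^{-1}B$ with a real eigenvalue.

For self-adjoint trace-class operators $A,B$, and for $t\in\mathbb R$ and $b\ne0$, consider the entire function

$$
z\mapsto\det\big(I-b^{-1}(B+z(A-tB))\big). \tag{16}
$$

When it is not identically zero, let $h_{A,B}(t,b):=\frac1\pi\sum|\operatorname{Im}z|$, where the sum is over its zeros, counted with multiplicity.

**Lemma VI.2.** For matrices $A,B$ as in Theorem VI.1, there is a positive measure $\theta$ on $\{(t,b)\in\mathbb R^2:b\ne0\}$ with the following properties:

1. Its first marginal is $\frac12\frac{d^2}{dt^2}\|A-tB\|_1$.
2. It vanishes on $\{|b|>\|B\|\}$, and $\theta(\{|b|<\eta\})\le2\operatorname{Tr}\min\{|B|,\eta\}$ for every $\eta>0$.
3. Its absolutely continuous part has density $h_{A,B}$.
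4. Its singular part is carried by the points $(t,b)$ for which some unit vector $v\in\ker(A-tB)$ has $|\langle v,Bv\rangle|\ge|b|$.

*Proof.* Let $\theta$ be the image of $2|b|\,d\nu$ under $(a,b)\mapsto(a/b,b)$. Taking $f=|\cdot|$ in (14) gives $\|A-tB\|_1=2\int|a-tb|\,d\nu$, and hence property 1. Property 2 follows by taking $(x,y)=(0,1)$, first with $f(s)=\mathbf 1_{\{|s|>\|B\|\}}$ and then with $f(s)=|s|\mathbf 1_{\{|s|<\eta\}}$.

For $a=tb$, the matrix (15) differs from $b^{-2}(b-B)(A-tB)^{-1}$ by a real multiple of $I$. The eigenvalues of $(b-B)(A-tB)^{-1}$ are the zeros of (16), and $da\,db=|b|\,dt\,db$. This gives property 3. Property 4 restates the description of the singular part of $\nu$. $\square$

**Theorem VI.3.** Let $\mathcal N$ be a norm on $\mathbb R^2$. There are trace-class operators $A,B$ with $\|xA+yB\|_1=\mathcal N(x,y)$ for all real $x,y$ if and only if $m_{\mathcal N}$ is admissible.

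*Proof.* Suppose first that $m:=m_{\mathcal N}$ is admissible. Taking $u\le-1$ in (9) shows that $\operatorname{Tr}K_u=\int(x-u)\kappa_0(x)\,dx$, and both sides are affine in $u$. Hence $\|K_u\|_1=\int|x-u|\kappa_0(x)\,dx$ for all $u$.

Decompose the density of $m$ by Lemma IV.3, and let $(A,B)$ be the direct sum formed as in the proof of Theorem IV.4. Now $t_0$ and $x_j$ may be negative, and the last summand is $(r,0)$ with $r$ from (13). Both operators are trace-class, since $\int(1+|x|)\,dm<+\infty$. By (13), $\|A-tB\|_1=\mathcal N(1,-t)$ for all $t$, which suffices by homogeneity and continuity.

For the converse, we may assume that $A$ and $B$ are self-adjoint, by applying the real-linear isometry $X\mapsto\frac12\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$. Choose $A_n\to A$ and $B_n\to B$ in trace norm, where $A_n,B_n$ act on a finite-dimensional subspace and satisfy the hypotheses of Theorem VI.1 there. This is possible because those hypotheses hold on a dense set of Hermitian pairs. Let $\theta_n$ be the measures of Lemma VI.2. Their first marginals $m_n$ converge vaguely to $m$, since $\|A_n-tB_n\|_1\to\|A-tB\|_1$ locally uniformly. Put $(A_\infty,B_\infty):=(A,B)$, $h_n:=h_{A_n,B_n}$ and $M:=\sup_n\|B_n\|$.

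*Step 1: the exceptional set.* Let

$$
\beta(t):=\sup\{|\langle v,Bv\rangle|:v\in\ker(A-tB),\ \|v\|\le1\}.
$$

For such a $v$, the operators $\operatorname{sgn}(A-tB)\pm|v\rangle\langle v|$ are contractions. Testing the trace norm against them gives, for $\delta>0$,

$$
\|A-(t+\delta)B\|_1+\|A-(t-\delta)B\|_1\ge2\|A-tB\|_1+2\delta|\langle v,Bv\rangle| .
$$

Thus $\beta(t)\le m(\{t\})$. It follows that $Z_\eta:=\{t:\beta(t)\ge\eta\}$ is finite for each $\eta>0$. In particular, $\Omega:=\{(t,b):|b|>\beta(t)\}$ is open.

*Step 2: convergence on $\Omega$.* For every compact $K\subset\Omega$, there are $\varepsilon>0$ and $n_0\in\mathbb N$ such that

$$
|\langle v,B_nv\rangle|\ge|b|\quad\Longrightarrow\quad\|(A_n-tB_n)v\|\ge\varepsilon \tag{17}
$$

for all unit vectors $v$, all $(t,b)\in K$ and all $n_0\le n\le\infty$. Otherwise we could find counterexamples with $\varepsilon\to0$ and $n\to\infty$, whose points converge to some $(t,b)\in K$ and whose vectors converge weakly to some $v$. Then $v\in\ker(A-tB)$, and $|\langle v,Bv\rangle|\ge|b|>\beta(t)$ because $B$ is compact. This contradicts the definition of $\beta$.

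By (17) and property 4, $\theta_n$ has no singular part on $K$ for finite $n\ge n_0$.

Next let $z$ be a non-real zero of (16) for $(A_n,B_n)$, where $(t,b)\in K$ and $n_0\le n\le\infty$. Then $(b-B_n)v=z(A_n-tB_n)v$ for some unit vector $v$. Taking the inner product with $v$ and comparing imaginary parts gives $\langle v,(A_n-tB_n)v\rangle=0$, and therefore $\langle v,B_nv\rangle=b$. Hence $|b|\le M$, and (17) yields $|z|\le2M/\varepsilon$.

So these determinants are not identically zero, and all their non-real zeros lie in one disc. The Fredholm determinant is continuous in trace norm. Apply Hurwitz's theorem on a larger disc whose boundary contains no zero of the limit function. It gives $h_{n_k}(t_k,b_k)\to h_\infty(t,b)$ whenever $(t_k,b_k)\to(t,b)$ in $K$ and $n_k\to\infty$ in $\mathbb N\cup\{\infty\}$. Thus $h_\infty$ is continuous on $\Omega$, and $h_n\to h_\infty$ uniformly on compact subsets of $\Omega$.

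*Step 3: passing to the marginal.* Extend $h_\infty$ by zero outside $\Omega$. The extension is lower semicontinuous and vanishes for $|b|>M$. By Fatou's lemma, $g(t):=\int h_\infty(t,b)\,db$ is lower semicontinuous. Put $g_\eta(t):=\int_{|b|\ge\eta}h_\infty(t,b)\,db$.

Let $0\le\chi\le1$ be continuous, with compact support disjoint from $Z_\eta$. Then $\operatorname{supp}\chi\times\{\eta\le|b|\le M\}$ is a compact subset of $\Omega$. Step 2 and Lemma VI.2 give

$$
0\le\int\chi\,dm-\int\chi g_\eta\,dt\le\limsup_{n\to\infty}2\operatorname{Tr}\min\{|B_n|,\eta\}=2\operatorname{Tr}\min\{|B|,\eta\}.
$$

The last equality holds because the singular values of $B_n$ converge to those of $B$ in $\ell^1$. Hence, on $\mathbb R\setminus Z_\eta$, the measure $m-g_\eta\,dt$ is positive and has mass at most $2\operatorname{Tr}\min\{|B|,\eta\}$. As $\eta\searrow0$, this bound tends to $0$ and $g_\eta\nearrow g$. Therefore $m=g\,dt$ outside the countable set $\{t:\beta(t)>0\}$, and $m$ is admissible. $\square$

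**Remark VI.4.** Every norm on $\mathbb R^2$ that is twice continuously differentiable away from finitely many lines through the origin satisfies the condition of Theorem VI.3. The non-admissible measures of Example IV.6 give, through (13), planes in $L^1$ that do not embed isometrically into the trace class. The theorem concerns real-linear embeddings only; see [3] for obstructions in the complex case.

## APPENDIX A: SPECTRAL AVERAGING

The following bound is standard in the theory of random Schrödinger operators; see, e.g., [4]. We include a proof of the form used above.

**Lemma A.1.** Let $\varrho$ be bounded and self-adjoint, let $\sigma$ be bounded and positive, and let $\varepsilon>0$. With $p_\varepsilon(x)=\varepsilon/(x^2+\varepsilon^2)$, every unit vector $\xi$ satisfies

$$
\int_{\mathbb R}\big\langle\xi,\sigma^{1/2}p_\varepsilon(\varrho-t\sigma)\sigma^{1/2}\xi\big\rangle\,dt\le\pi .
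$$

*Proof.* For $\operatorname{Im}z\ge0$, put $\psi:=(\varrho-z\sigma-i\varepsilon)^{-1}\sigma^{1/2}\xi$ and $F(z):=\langle\sigma^{1/2}\xi,\psi\rangle$. The function $F$ is holomorphic in a neighbourhood of the closed upper half-plane, and the integrand equals $\operatorname{Im}F(t)$. Moreover,

$$
\operatorname{Im}F(z)=(\operatorname{Im}z)\|\sigma^{1/2}\psi\|^2+\varepsilon\|\psi\|^2\ge(\operatorname{Im}z)|F(z)|^2 .
$$

Hence $\operatorname{Im}F\ge0$, and $|F(iy)|\le1/y$ for $y>0$. A non-negative harmonic function that is continuous up to the boundary dominates the Poisson integral of its boundary values. Therefore

$$
\frac1\pi\int_{\mathbb R}\frac{y^2}{t^2+y^2}\operatorname{Im}F(t)\,dt\le y\operatorname{Im}F(iy)\le1 .
$$

The assertion follows by letting $y\to+\infty$. $\square$

## REFERENCES

[1] A. Bodor and M. Koniorczyk. Receiver operation characteristics of quantum state discrimination. arXiv:1603.06801, 2016.

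[2] F. Buscemi and G. Gour. Quantum relative Lorenz curves. *Phys. Rev. A*, 95:012110, 2017.

[3] A. Chattopadhyay, G. Hong, A. Pal, C. Pradhan, and S. K. Ray. Isometric embeddability of $S_q^m$ into $S_p^n$. arXiv:2008.13164, 2020.

[4] J.-M. Combes and P. D. Hislop. Localization for some continuous, random Hamiltonians in $d$-dimensions. *J. Funct. Anal.*, 124:149–180, 1994.

[5] R. Correa da Silva, M. B. Fröb, G. Lechner, and L. Sangaletti. Integral representations of $f$-divergences for general von Neumann algebras. arXiv:2607.05195, 2026.

[6] P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. *Quantum*, 7:1102, 2023.

[7] O. Heinävaara. Tracial joint spectral measures. arXiv:2310.03227, 2023.

[8] F. Hiai, M. Mosonyi, and M. Tomamichel. Hockey stick $f$-divergences. arXiv:2607.08760, 2026.

[9] C. Hirche and M. Tomamichel. Quantum Rényi and $f$-divergences from integral representations. *Commun. Math. Phys.*, 405:208, 2024.

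[10] C. Houdayer and Y. Ueda. Asymptotic structure of free product von Neumann algebras. arXiv:1503.02460, 2015.

[11] I. Kaplansky. Completely continuous normal operators with property L. *Pacific J. Math.*, 3:721–724, 1953.

[12] P.-C. Liu, C. Hirche, and H.-C. Cheng. Layer cake representations for quantum divergences. arXiv:2507.07065, 2025.

[13] T. S. Motzkin and O. Taussky. Pairs of matrices with property L. *Trans. Amer. Math. Soc.*, 73:108–114, 1952.

[14] L. Schmitt. Relative entropy representations via tracial joint spectral measures. arXiv:2609.12547, 2026.
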